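# Regression-Based Proximal Causal Inference Without a Model for the Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based proximal causal inference corrects for an unmeasured confounder through generalized linear models for an outcome and a negative control outcome. With log or logit links, the existing theory assumes that the confounder follows a location-shift model. We determine what can be learned without that assumption. For counts with unknown but constant dispersion and bounded conditional means, the causal effect remains identified. For almost every value of the confounder's coefficient it can be estimated with error $n^{-1/2}\exp\{O(\sqrt{\log n}\,\log\log n)\}$, and we prove a matching minimax lower bound. For binary outcomes we give a necessary and sufficient two-stage equation, which yields sharp bounds and extends the known identification result. For ordinal outcomes with $K+1$ levels, the worst-case width of the identified set is $\exp\{-\Theta(K^2)\}$ for almost every positive coefficient.

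## 1 Introduction

Measured covariates seldom capture all confounding in an observational study. Negative controls carry information about what has been missed, and proximal causal inference uses them to recover causal effects.[1,2] The general theory relies on completeness conditions and on bridge functions, which solve integral equations.[3] Nonparametric bounds are available when these requirements fail.[4]

Liu, Park, Li and Tchetgen Tchetgen (2024) showed that under structural generalized linear models, two regressions can replace the integral equations.[5] Their Results 2–4 treat count, binary and polytomous outcomes. Each assumes a *location shift*: treatment and the treatment proxy may move the mean of the confounder, but no other feature of its distribution. This fails if, for example, disease severity is more variable among the treated. Section 3 shows that the two-stage equation can then hold exactly and give the wrong sign.

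Later extensions also restrict the confounder. Li et al. assume a location shift for survival outcomes.[6] Xu et al. (2026) allow a treatment–confounder interaction and keep the location shift for the log link.[7] Song et al. (2026) note that their distributional assumption excludes a binary confounder.[8]

In this paper we remove the location shift. For counts, the mean models alone then fail to identify the effect. We show that it suffices for the dispersion to be constant, as it is in Poisson and negative binomial regression. The effect can then be estimated at rate $n^{-1/2+o(1)}$, and we find the order of the $o(1)$ term. For binary outcomes we add no assumption and characterize the identified set exactly. For ordinal outcomes we find how fast that set shrinks with the number of levels.

Several ideas come from earlier work. Identification with a known Poisson kernel is classical,[9] and known error mechanisms have been used to adjust for confounding.[10,11] Eliminating a latent variable by exact or approximate moment conditions is the idea of functional differencing.[12,13] Coman and Poletsky related polynomials on exponential curves to Diophantine approximation.[14] Our minimax bound uses the duality between approximation and two-point testing.[15] The reduction of latent logistic models to moment problems is also known.[16,17] Our main new tool is an explicit polynomial that approximates the latent regression residual (Lemma 1).

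Section 2 states the results by outcome type, Section 3 gives an example, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Causal Structure

We observe $n$ independent copies of an outcome $Y$, a treatment $A$, covariates $X$, a treatment proxy $Z$ and an outcome proxy $W$. The scalar confounder $U$ is unobserved. The causal setting is the usual one, with consistency, positivity and
$$Y_a\perp A\mid X,U,\qquad Z\perp Y\mid A,X,U,\qquad W\perp(A,Z)\mid X,U.$$
As in [5], these conditions give the coefficients their causal meaning, while the proofs use the structural models stated below.

Let $\beta_u$ and $\alpha_u\ne0$ be the coefficients of $U$ in the models for $Y$ and $W$, and put $\theta=\beta_u/\alpha_u$. We rename the linear predictor of $W$ as $U$, which leaves the treatment coefficient $\beta_a$ unchanged. With $V=(A,X)$ and $\beta=(\beta_a,\beta_x)$, write
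$$\lambda_W=e^U,\qquad \lambda_Y=\exp(\beta_0+\beta'V+\theta U).$$

Call $\theta$ *Diophantine* if $\operatorname{dist}(j\theta,\mathbb Z)\ge cj^{-\kappa}$ for some $c,\kappa>0$ and all integers $j\ge1$. Almost every real number is Diophantine. Only the Liouville numbers are neither Diophantine nor rational.

Let $\ell_n=\sqrt{\log n}\,\log\log n$. Unless stated otherwise, positive constants $c,C$ depend only on $\theta$ and the bound $B$ below, and may change between occurrences.

### 2.2 Count $(Y,W)$

Write $(Y)_j=Y(Y-1)\cdots(Y-j+1)$.

**Assumption 1 (log links with constant dispersion).** There are unknown constants $\nu_{jk}$, with $\nu_{00}=\nu_{10}=\nu_{01}=1$, such that
$$E[(Y)_j(W)_k\mid A,X,Z,U]=\nu_{jk}\lambda_Y^j\lambda_W^k,\qquad j,k\ge0.$$

The equations with $j+k=1$ are the mean models of [5], so $\beta_a$ is the causal log rate ratio. The rest hold for independent Poisson counts. They also hold if the two Poisson means are multiplied by mean-one frailties that are independent of $(A,X,Z,U)$ and have an unknown joint law. This covers negative binomial counts, zero inflation, and dependence between $Y$ and $W$ given $U$.

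Let $G$ be a known vector function of $(A,X,Z)$ containing $V$, such as $G=(A,X,Z)$.

**Assumption 2 (regularity and relevance).** For a known $B\ge1$:

- (a) $|\beta_0|$, $|\beta|$, $|\theta|$, $E[U^2]$ and, almost surely, $|G|$, $\lambda_Y$, $\lambda_W$ are at most $B$.
- (b) $(d+1)^{-Bd}\le\nu_{jk}\le(d+1)^{Bd}$, where $d=j+k$.
- (c) $|\operatorname{Cov}(G,\varepsilon'V+\eta U)|\ge|(\varepsilon,\eta)|/B$ for all $(\varepsilon,\eta)$.

Condition (b) holds for some $B$ if the frailties have exponential tails and are both positive with positive probability. Condition (c) is the rank condition of linear two-stage least squares. The conditional law of $U$ may be discrete or continuous, and its shape may vary with $(A,X,Z)$ without any smoothness.

**Result 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The coefficients $(\beta,\theta)$ are identified, whatever the value of $\theta$.*

*(ii) If $\theta$ is Diophantine, then for all large $n$ the estimator in Procedure 1 satisfies*
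$$E|(\hat\beta,\hat\theta)-(\beta,\theta)|\le n^{-1/2}e^{C\ell_n},$$
*uniformly over all laws with that value of $\theta$. If $\theta$ is rational, the bound is $Cn^{-1/2}$.*

*(iii) If $\theta>0$ is Diophantine and $B$ is sufficiently large, then for all large $n$ every estimator $\tilde\beta_a$ satisfies*
$$\sup E|\tilde\beta_a-\beta_a|\ge n^{-1/2}e^{c\ell_n}.$$
*This holds even when $\theta$ is known, $G=(A,Z)$ with $A$ and $Z$ binary, and the supremum is restricted to conditionally independent Poisson counts.*

Let $\mathcal M$ be the set of tuples $\tau=(\beta_0,\beta,\theta,\nu,\text{law of }(G,U))$ satisfying Assumption 2. With $\bar G=(1,G)$, define
$$m_{jk}(\gamma;\tau)=\nu_{jk}E_\tau[\bar G\,e^{-j\gamma'V}\lambda_Y^j\lambda_W^k].$$

**Procedure 1.**

1. Compute $\hat m_{jk}(\gamma)=n^{-1}\sum_i\bar G_i\,e^{-j\gamma'V_i}(Y_i)_j(W_i)_k$.
2. Minimize over $\tau\in\mathcal M$, to within $1/n$, the criterion
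$$\sum_{j,k\ge0}(j+k+1)^{-(B+1)(j+k)}\sup_{|\gamma|\le B}|\hat m_{jk}(\gamma)-m_{jk}(\gamma;\tau)|.\tag{1}$$
3. Report the coefficients of the selected $\hat\tau$.

The procedure needs no knowledge of $\theta$. It can be made measurable by searching a countable subset of $\mathcal M$ whose arrays are dense in the norm (1).

For Poisson counts we can also allow a treatment–confounder interaction and drop Assumption 2. Here $X$ is omitted and $A$ takes finitely many values.

**Result 2.** *Given $(A,U)$, let $Y$ and $W$ be independent Poisson variables with means $\exp(b_A+\theta_AU)$ and $e^U$. Assume only that $U$ is nondegenerate in each arm. Then $(b_a,\theta_a)$, the law of $(A,U)$, and $E[Y_a]$ are identified. There is an estimator of $(b_a,\theta_a)$ with error $O_p(n^{-1/2}e^{C\ell_n})$ if $\theta_a$ is Diophantine, and $O_p(n^{-1/2})$ if it is rational. Here $C$ depends on the true law.*

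Identification in Result 2 follows from the identifiability of Poisson mixtures;[9] the contribution is the rate. An outcome bridge function is generally unavailable here. It would have to satisfy $\sum_k h(k)\lambda^k/k!=e^{b_a}\lambda^{\theta_a}e^\lambda$, which cannot hold on an interval unless $\theta_a$ is a nonnegative integer.

### 2.3 Binary $(Y,W)$

We suppress $X$ and consider the model
$$\Pr(Y=y,W=w\mid A,Z,U)\propto\exp\{y(b_A+\theta_AU)+wU+\beta_wyw\},\qquad b_A=\beta_0+\beta_aA.\tag{2}$$
When $\theta_A\equiv\theta$, this is the pair of structural logistic models in [5]. Letting $\theta_A$ vary allows a treatment–confounder interaction. Define three functions of $(A,Z)$:
$$S_Y=\tfrac12\sum_{w=0}^1\operatorname{logit}\Pr(Y=1\mid A,Z,W=w),\qquad S_W=\tfrac12\sum_{y=0}^1\operatorname{logit}\Pr(W=1\mid A,Z,Y=y),$$
$$D=\log\operatorname{OR}(Y,W\mid A,Z)-\beta_w.$$

**Result 3.** *Fix the coefficients in (2) and an observed law with positive cell probabilities. Some distribution of $U$ given $(A,Z)$ generates this law if and only if, almost surely, both of the following hold.*

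*(i) Either $D=0$ or $\theta_AD>0$.*

*(ii) For some $\xi=\xi(A,Z)\in(-1,1)$,*
$$S_Y=b_A-\tfrac12(\theta_A-1)\beta_w+\theta_AS_W+\tfrac12\xi(|\theta_A|-1)D.\tag{3}$$

*Suppose further that $\theta_A\equiv\theta$ and that, given $(A,Z,Y=0,W=0)$, $U$ is the sum of a $N(m(A,Z),\sigma^2(A,Z))$ variable and an independent error whose law does not depend on $(A,Z)$. Then, for a constant $\beta_0^*$,*
$$S_Y=\beta_0^*+\beta_aA+\theta S_W.\tag{4}$$

Taking $\sigma\equiv0$ makes the odds ratio constant, and (4) becomes Result 3 of [5]. Thus averaging the two logits extends that result to an arbitrary variance function $\sigma^2$. Equation (4) identifies $\beta_a$ whenever $1$, $A$ and $S_W$ are linearly independent.

**Procedure 2.**

1. Fit a multinomial regression of $(Y,W)$ on $(A,Z)$, allowing the odds ratio to vary.
2. Compute $\hat S_Y$ and $\hat S_W$.
3. Regress $\hat S_Y$ on $(1,A,\hat S_W)$ and report the coefficient of $A$.

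With no assumption on $U$, conditions (i) and (ii) describe the sharp identified set. Suppose there are finitely many strata and no interaction, and fix $\beta_w$; conditional independence of $Y$ and $W$ corresponds to $\beta_w=0$. The conditions are then linear in $(\beta_0,\beta_a,\theta)$ on each range of $\theta$ delimited by $-1,0,1$. Sharp bounds on $\beta_a$ therefore follow by linear programming.

Some restriction on $\beta_w$ is needed for this. With $\theta=2$, any $\beta_a$ satisfies both conditions once $\beta_0$, and then $\beta_w$, are sufficiently negative.

### 2.4 Polytomous $(Y,W)$

Let $Y,W\in\{0,\dots,K\}$ with $K\ge2$, and suppose
$$\Pr(Y=j,W=k\mid A,X,Z,U)\propto\nu_{jk}\lambda_Y^j\lambda_W^k,\qquad \nu_{00}=\nu_{10}=\nu_{01}=1.\tag{5}$$
This is the polytomous model of [5] with slopes proportional to the category number. The intercepts and the direct association between $Y$ and $W$ are unknown. We impose Assumption 2 on the law of $(G,U)$ given $Y=W=0$, with (b) restricted to $j,k\le K$.

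Let $w_K(\theta)$ be the supremum of $|\tilde\beta_a-\beta_a|$ over pairs of such models that have the same observed law, where the first model has coefficient $\theta$.

**Result 4.** *If $\theta$ is rational, then $w_K(\theta)=0$ for all large $K$. If $\theta$ is Diophantine, then $w_K(\theta)\le Ce^{-cK^2}$. If in addition $\theta>0$, $B$ is sufficiently large and $G=(A,Z)$ with $A,Z$ binary, then $w_K(\theta)\ge e^{-CK^2}$.*

## 3 Illustration: A Reversed Treatment Effect

Let $A$ and $Z$ be independent Bernoulli$(1/2)$ variables, and let $e^U=(1+Z)R$. Given $A$, the variable $R$ is independent of $Z$ and symmetric on $\{1/5,1,9/5\}$. It equals $1$ with probability $15/16$ in the untreated and $1/16$ in the treated. Its mean is $1$ in both arms, and its second moments are $1.04$ and $1.6$.

Let $Y$ and $W$ be conditionally independent Poisson counts with means $\exp(-0.2A+2U)$ and $e^U$. Then
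$$\log E[Y\mid A,Z]=\log1.04+\{-0.2+\log(1.6/1.04)\}A+2\log E[W\mid A,Z].$$
Both mean regressions of [5] are correctly specified. Yet their treatment coefficient is about $0.23$, while the causal coefficient is $-0.2$.

The same observed law satisfies the structural mean models with confounder $\log(1+Z)$ and this positive coefficient. Hence those models alone cannot identify the effect. Assumptions 1 and 2 hold for the true $U$, so Result 1 applies. In this example the identifying relation is simply $E[Y\mid A]=e^{-0.2A}E[W(W-1)\mid A]$.

## 4 Discussion

For counts with constant dispersion, dropping the location shift costs only a factor $n^{o(1)}$ in accuracy, and in general that factor cannot be avoided. For categorical outcomes it generally costs point identification, and Results 3 and 4 quantify the loss.

Result 3 contains its predecessor as a special case. Results 1, 2 and 4 use additional structure on the outcome models, so their assumptions and those of [5] are not nested. The constants are not uniform in $\theta$. The rates exclude Liouville values, and the lower bounds require $\theta>0$. Procedure 1 is also much harder to compute than two regressions. Practical algorithms, confidence intervals and vector confounders are left for future work.

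## References

1. W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 2018.
2. E. J. Tchetgen Tchetgen, A. Ying, Y. Cui, X. Shi and W. Miao. An introduction to proximal causal inference. *Statistical Science* 39, 2024.
3. Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. arXiv:2011.08411.
4. A. Ghassami, Y. Zhang, I. Shpitser and E. Tchetgen Tchetgen. Partial identification of causal effects using proxy variables. arXiv:2304.04374.
5. J. Liu, C. Park, K. Li and E. J. Tchetgen Tchetgen. Regression-based proximal causal inference. arXiv:2402.00335.
6. K. Li, G. C. Linderman, X. Shi and E. J. Tchetgen Tchetgen. Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924.
7. D. Xu et al. Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers. arXiv:2608.04202.
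8. Y. Song et al. Proximal learning for trials with external controls: a case study in HIV prevention. arXiv:2603.04544.
9. H. Teicher. Identifiability of mixtures. *Annals of Mathematical Statistics* 32, 1961.
10. M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika* 101, 2014.
11. S. Vollmer, N. Pfister and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135.
12. S. Bonhomme. Functional differencing. *Econometrica* 80, 2012.
13. G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736.
14. D. Coman and E. A. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. *Mathematical Research Letters* 17, 2010.
15. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
16. N. Cressie and P. W. Holland. Characterizing the manifest probabilities of latent trait models. *Psychometrika* 48, 1983.
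17. C. Dobronyi et al. Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.
18. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix

### Appendix Outline

Section A.1 constructs a polynomial that approximates $\log y-\theta\log x$ near the curve $y=x^\theta$. Section A.2 uses it to show that models with close moments have close coefficients. Sections A.3 and A.4 prove Results 1 and 2. Sections A.5 and A.6 prove Results 3 and 4.

### A.1 A Polynomial Substitute for the Residual

**Lemma 1.** *Let $\theta$ be Diophantine. There is $C_1\ge1$ with the following property. For each integer $q\ge2$ there is a Laurent polynomial $P_q(x,y)=\sum p_{jk}x^ky^j$, with $0\le j\le C_1q$, $|k|\le C_1q$ and $\sum|p_{jk}|\le q^{C_1q}$, such that for all real $u,v$,*
$$|P_q(e^u,e^{\theta u+v})-v|\le q^{C_1q}(e^{-q^2}+v^2)\,e^{C_1q(|u|+|v|)}.$$
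*For rational $\theta$ the same holds without the term $e^{-q^2}$.*

**Proof.** If $\theta=p/r$ with $r\ge1$, take $P_q=(x^{-p}y^r-1)/r$, whose value is $(e^{rv}-1)/r$. Now let $\theta$ be Diophantine.

*Interpolation weights.* For real $s$, take as nodes the numbers $t=k+j\theta$ in $[s-q,s+q)$ with $k\in\mathbb Z$ and $0\le j<q$. They are distinct, and each class $j=j(t)$ contains $2q$ nodes with unit spacing. The Lagrange weights are
$$a_t(s)=\prod_{t'\ne t}\frac{s-t'}{t-t'}.$$
Put $g=\min_{1\le j<q}\operatorname{dist}(j\theta,\mathbb Z)\ge q^{-C}$.

Each class contributes at most $(q!)^2$ to the absolute value of the numerator. Each class also has at least $2q-1$ nodes other than $t$, and on either side of $t$ their successive distances from $t$ are at least $g,1,2,\dots$. So it contributes at least $g^2\{(q-2)!\}^2$ to the absolute value of the denominator. Therefore $|a_t(s)|\le(q^4/g^2)^q\le q^{Cq}$.

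Define
$$Q_s(u,v)=\sum_t a_t(s)\,e^{(t-s)u+j(t)v}.$$
This function and its first two $v$-derivatives are bounded by $q^{Cq}e^{q(|u|+|v|)}$. Replacing $s$ by $s+1$ shifts every node by one, so $Q_{s+1}=Q_s$.

Apply the Lagrange remainder formula to $t\mapsto e^{(t-s)u}$ at these $N=2q^2$ nodes. Using $z^N/N!\le e^z$ with $z=eq|u|$, we obtain
$$|Q_s(u,0)-1|\le\frac{(q|u|)^N}{N!}e^{q|u|}\le e^{-2q^2+4q|u|}.\tag{6}$$

*Averaging over a period.* Set
$$P_q=\int_0^1\{e^vQ_sQ_{-s-\theta}-Q_sQ_{-s}\}\,ds.$$
With $x=e^u$ and $y=e^{\theta u+v}$, the two products are linear combinations of $x^{k+k'}y^{j+j'+1}$ and of $x^{k+k'}y^{j+j'}$, respectively. The bounds on degrees and coefficients follow.

Let $\dot Q_s=\partial_vQ_s(u,0)$ and $\mathcal E=q^{Cq}e^{-2q^2+5q|u|}$. By (6), $|P_q|\le\mathcal E$ at $v=0$. By the product rule and (6), the derivative $\partial_vP_q$ at $v=0$ is within $\mathcal E$ of
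$$\int_0^1(1+\dot Q_{-s-\theta}-\dot Q_{-s})\,ds.$$
This integral equals $1$ because $\dot Q_s$ has period one in $s$. Finally, $|\partial_v^2P_q|\le q^{Cq}e^{Cq(|u|+|v|)}$, and Taylor's theorem gives the claim. ∎

### A.2 Stability of the Coefficients

For $\tau,\tilde\tau\in\mathcal M$, put $\varepsilon=\tilde\beta-\beta$, $\eta=\tilde\theta-\theta$, $\rho=|(\varepsilon,\eta)|$ and
$$\delta_N=\max_{j+k\le N}\ \sup_{|\gamma|\le B}|m_{jk}(\gamma;\tau)-m_{jk}(\gamma;\tilde\tau)|.$$

**Lemma 2.**

*(a) For every $\rho_0>0$ there are $N_0$ and $C_0$, depending only on $(\rho_0,\theta,B)$, such that $\rho\le\rho_0/2+C_0\delta_{N_0}$.*

*(b) If $\theta$ is Diophantine and $\rho>0$, then $\rho\le N^{CN}\delta_N$ for $N=\lceil C\sqrt{\log(e+1/\rho)}\,\rceil$.*

*(c) If $\theta$ is rational, then $\rho\le C\delta_C$.*

No arithmetic condition is placed on $\tilde\theta$.

**Proof.** *Step 1: cancelling the dispersion.* Draw $(G,U)$ from $\tau$ and, independently, $(\tilde G,\tilde U)$ from $\tilde\tau$. Define
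$$u=U+\tilde U,\quad v=\varepsilon'\tilde V+\eta\tilde U,\quad x=e^u,\quad y=e^{\theta u+v},\quad J=\tilde G-G.$$
Note that $\log y=\theta U+\tilde\theta\tilde U+\varepsilon'\tilde V$. Assumption 2(a) gives $x\le B^2$, $y\le C$, $|J|\le2B$ and $\|v\|_2\le C\rho$. It also bounds the second moments of $\log x$ and $\log y$ by $C$. Since $U,\tilde U\le\log B$, we have $|\tilde U|\le|u|+\log B$, and so $|v|\le\rho(|u|+2B)$.

Evaluate both arrays at $\gamma=\beta$, and split $m_{jk}=(m^0,m^G)$ according to $\bar G=(1,G)$. Independence gives
$$m^0\tilde m^G-m^G\tilde m^0=\nu_{jk}\tilde\nu_{jk}\,e^{j(\beta_0+\tilde\beta_0)}E[Jx^ky^j].$$
The left side equals $m^0(\tilde m^G-m^G)-m^G(\tilde m^0-m^0)$. By Assumption 2(a,b),
$$|E[Jx^ky^j]|\le N^{CN}\delta_N\qquad(j+k\le N,\ N\ge2).\tag{7}$$
Also $E[Jv]=\operatorname{Cov}(\tilde G,v)+E[J]E[v]$ and $|E[J]|=\delta_0$. Assumption 2(c) for $\tilde\tau$ therefore gives
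$$\rho\le B|E[Jv]|+C\delta_0.\tag{8}$$

*Step 2: a global bound.* We have $v=\log y-\theta\log x$. Multiply this function by a continuous cutoff with values in $[0,1]$ that equals one when $\min(x,y)\ge t$ and zero when $\min(x,y)\le t/2$, where $t<1$. By the Cauchy–Schwarz and Chebyshev inequalities, this changes $v$ by at most $C/|\log t|$ in $L^1$.

The product is continuous on $[0,C]^2$, so it is a uniform limit of polynomials. Hence there is a polynomial $R$, depending only on $(\rho_0,\theta,B)$, with $E|R(x,y)-v|\le\rho_0/(4B^2)$. Now (7) and (8) prove (a).

*Step 3: a local bound.* Let $\theta$ be Diophantine and $\rho\le1$. Put $T=\lceil3C_1q\rceil$. For an integer $L>2B^2$, define
$$\omega(x)=\Pr\{\operatorname{Bin}(LT,x/B^2)\ge T\}.$$
This is a polynomial of degree at most $LT$. It is divisible by $x^T$, and its coefficients have absolute sum at most $3^{LT}$. On $[0,B^2]$ it satisfies $0\le\omega\le\min(1,2^{LT}x^T)$.

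Chebyshev's inequality gives $1-\omega(x)\le2/T$ when $x\ge2B^2/L$. Thus
$$E[(1-\omega)^2]\le 2/T+C/\log^2(L/2B^2).$$
Since $\|v\|_2\le C\rho$, we can fix $L$ and $q_0\ge2$ so that $2B^2E[(1-\omega)|v|]\le\rho/2$ for all $q\ge q_0$. Then (8) gives $\rho\le2B|E[J\omega v]|+C\delta_0$.

Next, $\omega(x)e^{T|u|}\le\max(2^{LT},B^{2T})$. Together with Lemma 1 and $|v|\le\rho(|u|+2B)$, this yields
$$|\omega P_q-\omega v|\le q^{Cq}(e^{-q^2}+\rho^2).$$
The product $\omega P_q$ is an ordinary polynomial of degree at most $Cq$, with absolute coefficient sum at most $q^{Cq}$. Applying (7) to it gives
$$\rho\le q^{Cq}(\delta_{Cq}+e^{-q^2}+\rho^2),\qquad q\ge q_0.\tag{9}$$

*Step 4: choosing $q$.* Take $q=\lceil\sqrt{2\log(1/\rho)}\,\rceil$. Then $e^{-q^2}\le\rho^2$, and $q^{Cq}\rho\to0$ as $\rho\to0$. So there is $\rho_0>0$ such that (9) gives $\rho\le2q^{Cq}\delta_{Cq}$ whenever $0<\rho\le\rho_0$. For $\rho>\rho_0$, part (a) gives $\rho\le2C_0\delta_{N_0}$. This proves (b).

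For rational $\theta$, Step 3 gives (9) without $e^{-q^2}$. Taking $q=q_0$ proves (c) in the same way. ∎

### A.3 Log Links: Identification and Upper Bounds

**Proof of Result 1(i) and (ii).** By Assumption 1, $m_{jk}(\gamma;\tau)=E[\hat m_{jk}(\gamma)]$. Two models with the same observed law therefore have $\delta_N=0$ for all $N$. Lemma 2(a) proves (i).

Let $d=j+k$. The identity $\{(Y)_j\}^2=\sum_i\binom ji^2i!\,(Y)_{2j-i}$ and its analogue for $W$ give
$$E[\{(Y)_j(W)_k\}^2]\le4^d\,d!\,(2d+1)^{2Bd}B^{2d}.$$
Expand $e^{-j\gamma'V}=\sum_r(-j)^r\langle\gamma^{\otimes r},V^{\otimes r}\rangle/r!$ and bound each centered sample mean by its $L^2$ norm. This gives
$$E\sup_{|\gamma|\le B}|\hat m_{jk}-m_{jk}|\le n^{-1/2}(1+B)e^{jB^2}\|(Y)_j(W)_k\|_2\le n^{-1/2}C^{d+1}(d+1)^{(B+1/2)d}.$$
Hence the value $\Delta$ of criterion (1) at the true $\tau$ satisfies $E\Delta\le Cn^{-1/2}$. By the triangle inequality, the pair $(\tau,\hat\tau)$ has
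$$\delta_N\le(N+1)^{(B+1)N}(2\Delta+1/n).$$
If $\rho\ge n^{-1/2}$, the integer $N$ in Lemma 2(b) is at most $C\sqrt{\log n}$. So in all cases
$$\rho\le n^{-1/2}+e^{C\ell_n}(2\Delta+1/n).$$
Taking expectations proves the Diophantine case. Lemma 2(c) gives the rational case. ∎

**Proof of Result 2.** Work in one arm, with parameters $(b,\theta)$, confounder law $\mu$ and cell probabilities $p_{jk}$. Constants may now depend on this law. For any other triple $(\tilde b,\tilde\theta,\tilde\mu)$, put $\delta=\sum2^{-j-k}|\tilde p_{jk}-p_{jk}|$. The estimator minimizes the same distance to the empirical frequencies, to within $1/n$. It therefore has $\delta=O_p(n^{-1/2})$.

Suppose $\delta\to0$ along a sequence of triples. The generating functions of the counts converge, so the Laplace transforms of the two Poisson means converge on $[0,1]^2$. It follows that $(\tilde U,\tilde b+\tilde\theta\tilde U)$ converges weakly to $(U,b+\theta U)$.

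Since $\mu$ has two distinct support points, $(\tilde b,\tilde\theta)\to(b,\theta)$. Moreover, $\tilde\mu$ eventually gives mass at least $c$ to each of two fixed disjoint compact intervals. A constant sequence with $\delta=0$ shows that $(b,\theta,\mu)$ is identified. So is $E[Y_a]=E\exp(b_a+\theta_aU)$.

Now let $\delta$ be small. Put $\varepsilon=\tilde b-b$, $\eta=\tilde\theta-\theta$, $\rho=|(\varepsilon,\eta)|$ and $v=\varepsilon+\eta u$. Define $d\tilde\mu^\circ=\exp(-e^u-e^{\tilde b+\tilde\theta u})\,d\tilde\mu$. With $x=e^u$ and $y=e^{\theta u+v}$,
$$j!\,k!\,e^{-jb}\tilde p_{jk}=\int x^ky^j\,d\tilde\mu^\circ.$$
The same formula holds for the true law, with $v=0$.

Let $T=\lceil3C_1q\rceil$, and apply both formulas to $x^tP_q$ for $t\in\{T,T+1\}$. We have $\sup_u\exp(tu+3C_1q|u|-e^u)\le q^{Cq}$. With $M(t)=\int e^{tu}d\tilde\mu^\circ$, Lemma 1 therefore gives
$$|\varepsilon M(t)+\eta M'(t)|\le q^{Cq}(\delta+e^{-q^2}+\rho^2),\qquad t=T,\ T+1.$$
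The coefficients of these two linear forms are at most $q^{Cq}$ in absolute value. Their determinant is
$$\tfrac12\iint(u-u')(e^u-e^{u'})\,e^{T(u+u')}\,d\tilde\mu^\circ(u)\,d\tilde\mu^\circ(u')\ge e^{-Cq},$$
where the lower bound uses the two intervals above. Thus (9) holds with $\delta$ in place of $\delta_{Cq}$. Step 4 of Lemma 2 then gives $\rho\le n^{-1/2}+e^{C\ell_n}\delta$. For rational $\theta$ the same argument gives $\rho\le C\delta$. ∎

### A.4 Log Links: The Lower Bound

Both lower bounds use the following design, denoted $\mathcal D(\varepsilon,\mu)$. The variables $A,Z$ are independent Bernoulli$(1/2)$. Given $A=0$ and $Z$, the variable $-U$ is exponential with mean $1+Z$. Given $A=1$ and $Z$, the law of $U$ is $\mu$, which is supported on $(-\infty,0]$ and has second moment at most $15$. Finally, $\beta_0=0$ and $\beta_a=\varepsilon\in[0,1]$.

The matrix $\operatorname{Cov}\{(A,Z),(A,U)\}$ is triangular, with bounded entries and diagonal $(1/4,-1/8)$. For $\theta>0$ and $\nu\equiv1$, Assumption 2 therefore holds throughout this family once $B$ is large.

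Put $L=2^{\max(1,\theta)}$, and give real arrays the Hilbert norm $\|p\|^2=\sum p_{jk}^2\,j!\,k!\,L^{j+k}$. Define
$$\pi(x,y)_{jk}=e^{-x-y}\frac{x^ky^j}{j!\,k!},\qquad\Pi(\varepsilon,\sigma)=\int\pi(e^u,e^{\varepsilon+\theta u})\,d\sigma(u).$$
If $\|\varphi\|\le1$, then by Cauchy–Schwarz the function $F=\langle\varphi,\pi\rangle$ extends to an entire function on $\mathbb C^2$ with
$$|F(x,y)|\le\exp\{C(1+|x|^2+|y|^2)\}.\tag{10}$$
For $|\varepsilon|\le1$ and $\sigma$ supported on $(-\infty,0]$, Cauchy's estimates show that $\Pi$ and its first two $\varepsilon$-derivatives have norm at most $C\int d|\sigma|$.

Let $\mu$ have density $e^u$ on $(-\infty,0]$, and put $g=\partial_\varepsilon\Pi(0,\mu)$.

**Lemma 3.** *Let $\theta>0$ be Diophantine. For all large $H$ there is an absolutely continuous signed measure $\sigma$ on $(-\infty,0]$ with*
$$\int(1+u^2)\,d|\sigma|\le e^H,\qquad\|g-\Pi(0,\sigma)\|\le e^{-c\sqrt H\log H}.$$

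**Proof.** Put $f(z)=F(e^z,e^{\theta z})$. By separation of convex sets, the infimum of $\|g-\Pi(0,\sigma)\|$ over the permitted $\sigma$ equals
$$\sup_{\|\varphi\|\le1}\Big\{\langle\varphi,g\rangle-e^H\sup_{u\le0}\frac{|f(u)|}{1+u^2}\Big\}.$$
It therefore suffices to bound $\langle\varphi,g\rangle$ when $|f(u)|\le\|g\|e^{-H}(1+u^2)$ for all $u\le0$.

*Smallness off the real axis.* Let $R=(\log H)/\{8\max(1,\theta)\}$ and $f_1(z)=f(z)/(R+1-z)^2$. By (10), $\log|f_1|\le CH^{1/4}$ on the half-plane $\operatorname{Re}z\le R$. On $(-\infty,0]$ we have $|f_1|\le Ce^{-H}$.

The map $z=R-R\sin t$ sends the strip $0\le\operatorname{Re}t\le\pi/2$ onto this half-plane, and its right edge onto $(-\infty,0]$. The three-lines theorem gives
$$\log|f_1(z)|\le CH^{1/4}-(2/\pi)H\operatorname{Re}t.$$
For $w=R\sin t$ we have $R\cosh(\operatorname{Im}t)\le\sqrt{R^2+|w|^2}$. Hence
$$\operatorname{Re}t\ge\sin(\operatorname{Re}t)\ge\operatorname{Re}w\big/\sqrt{R^2+|w|^2}.$$

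Let $m=\lfloor a\sqrt H\rfloor$, where $a>0$ is a constant chosen below. At $z=u+2\pi il$ with $u\le0$ and $0\le l<m$, the last display gives $\operatorname{Re}t\ge R/(7m)$ once $m\ge R$. For large $H$ it follows that
$$|f(u+2\pi il)|\le(1+u^2)\exp\{-R\sqrt H/(12a)\}.\tag{11}$$

*Smallness of the derivative.* Fix $u\le0$ and put $\Psi_u(\zeta)=F(e^u,e^{\theta u}\zeta)$. At $\zeta_l=e^{2\pi i\theta l}$, for integers $0\le l<m$, we have $\Psi_u(\zeta_l)=f(u+2\pi il)$. These $m$ points are separated by at least $m^{-C}$ because $\theta$ is Diophantine.

On $|\zeta|\le2$, the Lagrange interpolant of $\Psi_u$ at these points is therefore at most $m^{Cm}$ times the right side of (11). Here $C$ does not depend on $a$. We fix $a$ small enough that this bound is at most $(1+u^2)e^{-\sqrt H\log H}$.

For the interpolation error on $|\zeta|\le2$, use Hermite's remainder formula on the circle of radius $\sqrt m$. By (10), for large $m$ the error is at most
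$$Ce^{Cm}\{3/(\sqrt m-1)\}^m\le m^{-m/3}.$$
Cauchy's estimate now gives $|\Psi_u'(1)|\le(1+u^2)e^{-c\sqrt H\log H}$. Since $\langle\varphi,g\rangle=\int\Psi_u'(1)\,d\mu(u)$, the lemma follows after decreasing $c$. ∎

**Proof of Result 1(iii).** Take $H=(\log n)/4$, and let $c$ and $\sigma=\sigma_+-\sigma_-$ be as in Lemma 3. Set
$$\varepsilon=n^{-1/2}e^{(c/2)\sqrt H\log H},\qquad\mu_0=\mu+\varepsilon\sigma_+,\qquad\mu_1=\mu+\varepsilon\sigma_-.$$
Then
$$\begin{aligned}\Pi(\varepsilon,\mu_1)-\Pi(0,\mu_0)={}&\{\Pi(\varepsilon,\mu)-\Pi(0,\mu)-\varepsilon g\}+\varepsilon\{g-\Pi(0,\sigma)\}\\&+\varepsilon\{\Pi(\varepsilon,\sigma_-)-\Pi(0,\sigma_-)\}.\end{aligned}$$
Its norm is at most $C\varepsilon^2+\varepsilon e^{-c\sqrt H\log H}+C\varepsilon^2e^H=o(n^{-1/2})$.

Summing the entries of an array is a bounded linear functional, so the masses of $\mu_0$ and $\mu_1$ differ by $o(n^{-1/2})$. Since $\varepsilon e^H\to0$, both masses tend to $1$ and both second moments tend to $2$. Normalizing the two measures therefore preserves the $o(n^{-1/2})$ bound.

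After normalization, $\mu_0\ge\mu/2$. Integrating over $e^u\in[1/2,1]$ gives $\Pi(0,\mu_0)_{jk}\ge e^{-2}/(4\,j!\,k!\,L^{j+k})$. Hence the chi-squared divergence of one observation under $\mathcal D(\varepsilon,\mu_1)$ from one under $\mathcal D(0,\mu_0)$ is $o(1/n)$.

The total variation distance between the two laws of the full sample thus tends to zero. By Le Cam's two-point bound, every estimator has expected error at least $\varepsilon/4$ under one of them. Since $\sqrt H\log H\sim\ell_n/2$, the result follows. ∎

### A.5 Logit Links

**Proof of Result 3.** Fix a stratum $(A,Z)$ and write $b,\theta$ for $b_A,\theta_A$. Let $\psi$ be the cumulant generating function of $U$ given that stratum and $Y=W=0$. By Bayes' rule, the observed cell probabilities satisfy
$$\log(p_{yw}/p_{00})=by+\beta_wyw+\psi(\theta y+w).$$
Every law with $\psi$ finite at $1$, $\theta$ and $1+\theta$ can occur. To obtain the corresponding law of $U$ given $(A,Z)$, reweight it by the normalizing factor in (2).

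Put $r=\psi(\theta)-\theta\psi(1)$. Then
$$D=\psi(1+\theta)-\psi(1)-\psi(\theta),\qquad S_Y-\theta S_W-b+\tfrac12(\theta-1)\beta_w=r-\tfrac12(\theta-1)D.\tag{12}$$

The expression $r-\frac12(\theta-1)D$ is linear in $\psi$ and vanishes for $\psi(s)=s$ and $\psi(s)=s^2$. Adding an independent normal variable to $U$ therefore leaves it unchanged. This proves (4).

We next find all attainable pairs $(r,D)$. If $\theta=0$, then $r=D=0$. If $\theta=\pm1$, then $r=\frac12(\theta-1)D$, and convexity gives $\theta D\ge0$. A normal law with variance $D/\theta$ attains each such pair. For any $\theta$, a point mass gives $r=D=0$. Translating $U$ sets $\psi(1)$ freely without changing $(r,D)$. These cases agree with (i) and (ii).

Now let $\theta\notin\{0,\pm1\}$ and let $U$ be nondegenerate. The strictly convex function $\psi(s)-s\psi(1)$ takes the values $0,0,r,D+r$ at $0,1,\theta,1+\theta$. With these points in increasing order, its three chord slopes are as follows.

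| Range | First | Second | Third |
|---|---|---|---|
| $\theta>1$ | $0$ | $r/(\theta-1)$ | $D$ |
| $0<\theta<1$ | $r/\theta$ | $-r/(1-\theta)$ | $(D+r)/\theta$ |
| $-1<\theta<0$ | $r/\theta$ | $(D+r)/(1+\theta)$ | $(D+r)/\theta$ |
| $\theta<-1$ | $D$ | $(D+r)/(1+\theta)$ | $0$ |

The slopes increase strictly if and only if $\theta D>0$ and $r$ lies strictly between $0$ and $(\theta-1)D$ when $\theta>0$, or strictly between $-D$ and $\theta D$ when $\theta<0$. Both intervals have midpoint $\frac12(\theta-1)D$ and half-length $\frac12|(|\theta|-1)D|$. With (12), this proves necessity.

For sufficiency, we must realize any strictly convex values $k_i$ at $s_1<s_2<s_3<s_4$ as $\log\int e^{s_iu}d\mu$. The value zero at $s=0$ then makes $\mu$ a probability law. Reweight by $e^{s_2u-k_2}$ and put $R=e^{(s_3-s_2)u-(k_3-k_2)}$. The task becomes to find $R>0$ with $E[R]=1$ and prescribed $(E[R^{-a}],E[R^{a'}])\in(1,\infty)^2$, where $a>0$ and $a'>1$.

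Put mass $t\epsilon^a$ at $\epsilon$, and the remaining mass at the point that makes the mean one. As $\epsilon\to0$, the two moments tend to $(1+t,1)$. Putting mass $t\epsilon^{a'}$ at $1/\epsilon$ instead gives the limit $(1,1+t)$. Mixtures of these laws, even with rational atoms and masses, thus give a dense subset of the quadrant.

Each target lies inside a triangle formed by three such points, so it is attained by a further mixture. Choosing the first suitable triangle in a fixed enumeration makes the construction measurable in $(A,Z)$. ∎

### A.6 Extension to Polytomous Regression

**Proof of Result 4.** Let $\tau$ use the law of $(G,U)$ given $Y=W=0$, and set $\nu_{jk}=1$ outside $\{0,\dots,K\}^2$. By (5), for $j,k\le K$,
$$m_{jk}(\gamma;\tau)=\frac{E[\bar G\,e^{-j\gamma'V}I(Y=j,W=k)]}{\Pr(Y=W=0)}.$$
Models with the same observed law therefore have $\delta_K=0$. Lemma 2(c) gives the rational case. In the Diophantine case, Lemma 2(b) shows that $\rho>0$ requires $C\sqrt{\log(e+1/\rho)}>K$. Since $\rho$ is bounded, this gives $\rho\le Ce^{-cK^2}$.

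For the lower bound, work with $x=e^u\in(0,1)$ and the distinct exponents $s=k+j\theta$, $0\le j,k\le K$. By Müntz's formula,[18] the $L^2(0,1)$ distance from $x^s$ to the span of the other powers is
$$d_s=(2s+1)^{-1/2}\prod_{s'\ne s}\frac{|s-s'|}{s+s'+1}.$$
Group the factors by $j$, as in Lemma 1. Each group has numerator at least $K^{-C}\{(\lfloor K/2\rfloor-1)!\}^2$ and denominator at most $(CK)^{K+1}$. Its ratio is at least $e^{-CK}$, so $d_s\ge e^{-CK^2}$. Hence there are functions $f_s$ with
$$\int_0^1x^{s'}f_s(x)\,dx=I(s=s'),\qquad\|f_s\|_2=1/d_s\le e^{CK^2}.$$

Let $h_1$ be the probability density proportional to $1+(K+1)^{-2}\sum_s|f_s|/\|f_s\|_2$, and put
$$h_0=h_1+\sum_s(e^{j(s)\varepsilon}-1)\Big(\int_0^1x^sh_1\,dx\Big)f_s.$$
Take $\varepsilon=e^{-C'K^2}$ with $C'$ large. Then $|h_0-h_1|\le h_1/2$, and $\int x^sh_0=e^{j(s)\varepsilon}\int x^sh_1$ for every $s$. The case $s=0$ shows that $h_0$ is a probability density.

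Both densities have $L^2$ norm at most $3$. The corresponding laws $\mu_0,\mu_1$ of $U=\log x$ therefore have second moments at most $3\sqrt{24}<15$.

Use $\mathcal D(0,\mu_0)$ and $\mathcal D(\varepsilon,\mu_1)$ to specify the coefficients and the law of $(A,Z,U)$ given $Y=W=0$, with $\nu\equiv1$. Weighting each law by $\lambda_Y^j\lambda_W^k$ and normalizing defines a population that satisfies (5). By the moment identities, the two populations have the same law of $(Y,W,A,Z)$. Their treatment coefficients differ by $e^{-C'K^2}$. ∎
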